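# Optimal quantum centering by medians and trimmed means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Li et al. for Discriminative Canonical Correlation Analysis (DCCA) centers its data by estimating each row mean and subtracting it. We determine how far this step can be improved when the center is a median, a trimmed mean, or any weighted average of order statistics that ignores a constant fraction at each end. The task is to block-encode a centered row, given an oracle for its $n$ entries in $[0,1]$. We give a circuit that never estimates the center and is locally optimal. If any $T$-query circuit has error $\epsilon$ on all rows obtained from $x$ by changing ignored entries, ours has error $O(\epsilon)$ at $x$ with $O(T+\log(1/\epsilon))$ queries. We then consider independent samples from a positive analytic density, mixed with a small constant fraction of outliers at the endpoints. Root-mean-square error $\epsilon\le n^{-1/2}\log^{-2}n$ costs $\Theta(\min\{n,(n\epsilon^2)^{-1}\})$ queries for the median and $\Theta(\min\{n,(n\epsilon^2)^{-1/3}\})$ for the trimmed mean, while error $n^{-1/2}$ costs only $O(\log n)$. Estimating either center requires $\Omega(\min\{n,1/\epsilon\})$ queries.

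## I. INTRODUCTION

Quantum algorithms for data analysis must either receive centered data or center it coherently. In the second case the centering circuit is called many times, so its error has to be small. For example, block-Hamiltonian simulation for time $t$ asks for an encoding error $O(1/t)$ [1].

Li et al. built coherent centering into their quantum DCCA algorithm [2]. They estimate a row mean to accuracy $\epsilon$ with about $1/\epsilon$ queries, subtract it in a register, and rotate the difference into an amplitude. Their simulation time can be of the order of the number $n$ of samples, which makes accuracies such as $\epsilon=1/n$ relevant. They close by proposing to extend the method to other preprocessing operations.

Liu et al. then removed the estimation, by writing mean centering as multiplication by a fixed matrix [3]. Z-score standardization is also cheap when the variance is bounded below, since Quantum Singular Value Transformation (QSVT) [4] can be applied to the variance. Neither observation covers the centers that are used when data contain outliers. The closest work on these is the robust principal component analysis of Wiebe and Kumar [5]. They compute medians through amplitude estimation, assuming a Lipschitz quantile function, and express the hope that this intermediate estimation can be avoided. Nayak and Wu proved lower bounds for estimating a median [6]. Estimation bounds do not settle the cost of centering, however: the mean is as hard to estimate as the median, yet it can be subtracted with $O(1)$ queries.

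In this paper we determine that cost for trimmed linear combinations of order statistics. One circuit matches, at every row, a lower bound for all circuits that work near that row (Theorems 1 and 2). This yields tight bounds in three data models (Theorem 3 and TABLE I). For random data with outliers, subtracting a trimmed mean to root-mean-square accuracy $1/n$ takes $\Theta(n^{1/3})$ queries, whereas estimating it takes $\Theta(n)$. For the median, bounded gaps between sorted entries allow no saving over $1/\epsilon$, but random data allow an exponential saving at $\epsilon=n^{-1/2}$. The same bounds give the least bias of a quantum estimator of these statistics. For the mean, in contrast, exponentially small bias is available [7].

Our tools are QSVT, the polynomial method [8], and near-best approximation in the manner of de la Vallée Poussin [9]. Smoothing over ranks [10], kernels with a flat Fourier transform [11], and the link between bias and polynomial approximation [12] are familiar in statistics. What we add is a rank filter that is cheap to implement and whose own error bounds the error of every other circuit from below.

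Sec. II reviews robust centering. Sec. III gives the algorithm, the matching lower bounds, and a comparison with other kinds of output. Sec. IV concludes.

## II. REVIEW OF CLASSICAL ROBUST CENTERING

Let $x\in[0,1]^n$ be a row of a data matrix $M$, with sorted entries $x_{(1)}\le\dots\le x_{(n)}$. Put $x_{(r)}=0$ for $r\le0$ and $x_{(r)}=1$ for $r>n$. Fix an integer $\ell\ge1$ and real weights $w_r$, and define

$$\theta(x)=\sum_r w_rx_{(r)},\qquad \sum_r|w_r|\le1,\qquad w_r=0\ \text{ unless }\ 4\ell<r\le n-4\ell. \tag{1}$$

Centering replaces $x_j$ by $x_j-\theta(x)$. Signed weights are allowed, so half the interquartile range is also of this form.

We say that $w$ has *order* $s$ if it is a translate of the $s$-fold convolution of the uniform distribution on $L$ consecutive integers, where $\ell\le L\le n$. Order $0$ is a single order statistic, such as the median $x_{(\lceil n/2\rceil)}$. Order $1$ is a trimmed mean, and order $2$ has triangular weights.

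The response of $\theta$ to outliers is described by the *profile*

$$f_x(k)=\sum_r w_rx_{(r+k)},\qquad k\in\mathbb Z.$$

Let $\mathcal N(x)$ be the set of rows obtained by overwriting the $\ell$ smallest and the $\ell$ largest entries of $x$ with a string $b\in\{0,1\}^{2\ell}$. Ties are broken arbitrarily. If $b$ has Hamming weight $|b|=\ell+k$, every remaining entry moves down by $k$ ranks. The resulting row $y$ therefore satisfies

$$\theta(y)=f_x(k). \tag{2}$$

The quantity that governs the quantum cost is

$$\mathcal E_T(x)=\min_{\deg P\le T}\ \max_{k\in\mathbb Z,\ |k|\le\ell}|f_x(k)-P(k)|.$$

Finally, let $N_x(u)=\#\{j:x_j\le u\}$ and $W(t)=\sum_{r>t}w_r$. For every integer $r$, the set of $u\in[0,1)$ with $N_x(u)<r$ has length $x_{(r)}$. Hence

$$f_x(k)=\int_0^1W(N_x(u)-k)\,du. \tag{3}$$

## III. QUANTUM ALGORITHM FOR ROBUST CENTERING

As in Ref. [2], the data are accessed through

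$$\mathbf O_M:|i\rangle|j\rangle|a\rangle\mapsto|i\rangle|j\rangle|a\oplus M_{ij}\rangle.$$

A query may be controlled and may return any finite number of leading bits. A $T$-query circuit is one that makes at most $T$ queries.

A circuit $U$ that queries a row $x$ *encodes* the number $g(x)=\alpha\langle0|U|0\rangle$, where the *normalization* $\alpha>0$ does not depend on the input. Its *error* at $x$ is $|g(x)-\theta(x)|$. Our circuit has $\alpha=O(1)$, and our lower bounds allow any $\alpha$.

Encoding $\theta$ is equivalent to block-encoding the centered entries,

$$\sum_{i,j}\big(M_{ij}-\theta(M_{i,*})\big)\,|i,j\rangle\langle i,j|. \tag{4}$$

Indeed, two queries encode $M_{ij}$ to any accuracy, and a linear combination of two block-encodings converts either task into the other. Applied to a uniform superposition, a block-encoding of (4) gives the robust analogue of the amplitudes in stage (1.6) of Ref. [2]. Fixed-point search then yields the centered state as it does there.

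We use the following form of QSVT (Theorem 56 in the arXiv version of Ref. [4]). Suppose a Hermitian $A$ has an exact block-encoding with normalization $1$, and $P$ is a real polynomial of degree $D$ with $|P|\le1/2$ on $[-1,1]$. Then $P(A)$ can be block-encoded with normalization $1$, to any accuracy, with $O(D)$ uses of that encoding and its inverse, possibly controlled.

### A. Algorithm

The algorithm rests on the following lemma. Sums over $k$ run over the integers, and $\hat K(\omega)=\int K(y)e^{-i\omega y}dy$.

**Lemma 1** (rank filter). *Let $1\le T\le\ell/88$ be an integer and let $\lambda=44T/\ell$. There is a real Schwartz function $K$ with the following properties, where $C_j$ depends only on $j$.*

*(a) $\hat K(\omega)=0$ for $|\omega|\ge4\lambda$, and $\sum_kK(k)e^{-ik\omega}=\hat K(\omega)$ for $|\omega|\le\pi$. Every polynomial $P$ satisfies $\sum_kK(k)P(k)=P(0)$.*

*(b) $\sum_k|K(y+k)|\,|y+k|^j\le C_j\lambda^{-j}$ for all real $y$ and all integers $j\ge0$.*

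*(c) $\sum_{|k|>\ell}|K(k)|\,(22|k|/\ell)^T\le C_02^{-T}$.*

*(d) There are numbers $\gamma_k\ge0$ with $\sum_{|k|\le\ell}\gamma_k\le2C_0+1$ such that, for every $f:\mathbb Z\to[-1,1]$ and every polynomial $P$ of degree at most $T$,*

$$\Big|\sum_kK(k)f(k)-f(0)\Big|\le\sum_{|k|\le\ell}\gamma_k|f(k)-P(k)|+2C_02^{-T}.$$

*Proof.* See Appendix A. ∎

The circuit $U_T$ encodes, up to an error $O(2^{-T})$, the filtered statistic

$$g_T(x)=\sum_kK(k)f_x(k)=\int_0^1(K*W)(N_x(u))\,du. \tag{5}$$

Here $*$ is convolution on $\mathbb Z$, and the second equality is (3). For $T>\ell/88$ we instead let $U_T$ read the whole row, which encodes $\theta$ to any accuracy with $2n$ queries.

***Step 1.*** *Encode the fraction of entries below a threshold.*

Let $\tilde x$ be $x$ rounded down to multiples of $2^{-\beta}$, with $\beta=T$. The threshold $u$ ranges over these multiples in $[0,1)$.

(1.1) Prepare the uniform superposition over $j$ and query $\tilde x_j$.

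(1.2) Flip a flag qubit if $\tilde x_j>u$.

(1.3) Undo the query and the preparation.

This is an exact two-query block-encoding of

$$A=\sum_u\frac{N_{\tilde x}(u)}n|u\rangle\langle u|.$$

***Step 2.*** *Apply the filter.*

For real $t$, let

$$S(t)=\sum_rw_r\sum_{i\ge1}K(t-r+i).$$

On the integers, $S=K*W$. By Lemma 1, each partial sum of this series is bounded by $C_0$ and has Fourier support in $[-4\lambda,4\lambda]$. Bernstein's inequality [13] bounds the $j$th derivative of such a function by $C_0(4\lambda)^j$. The differentiated series converge locally uniformly, so $S$ obeys the same bounds.

Let $D=\lceil8e\lambda n\rceil\ge T$, and let $\Pi$ be the Taylor polynomial of degree $D-1$ of $\tau\mapsto S(n\tau)$ at $0$. For $|\tau|\le1$,

$$|\Pi(\tau)-S(n\tau)|\le C_0\frac{(4\lambda n)^D}{D!}\le C_02^{-D}.$$

In particular $|\Pi|\le2C_0$ on $[-1,1]$. Use QSVT to block-encode $\Pi(A)/(4C_0)$ with error $2^{-T}$.

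***Step 3.*** *Average over the threshold.*

Apply Hadamard gates to the register $u$ before and after Step 2. The function $N_{\tilde x}$ is constant on each half-open grid interval, so the average over $u$ equals the integral over $u$. The circuit thus encodes $g_T(\tilde x)+O(2^{-T})$ with normalization $4C_0$. Moreover, $|g_T(\tilde x)-g_T(x)|\le C_02^{-\beta}$ by Lemma 1(b).

### B. Complexity analysis

**Theorem 1** (upper bound). *For weights satisfying (1) and every $T\ge1$, the circuit $U_T$ makes $O(Tn/\ell)$ queries and has normalization $O(1)$. Its error at every $x\in[0,1]^n$ is $O(\mathcal E_T(x)+2^{-T})$. The constants are absolute.*

*Proof.* The case $T>\ell/88$ is immediate. Otherwise the query count is $O(D)=O(Tn/\ell)$. Apply Lemma 1(d) to $f_x$ and its best approximating polynomial, noting that $f_x(0)=\theta(x)$. ∎

**Theorem 2** (local lower bound). *For weights satisfying (1) and every $x$, each $T$-query circuit has error at least $\mathcal E_T(x)$ at some row of $\mathcal N(x)$. This holds even if the circuit is designed for $x$.*

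*Proof.* On $\mathcal N(x)$, each matrix element of a query is an affine function of one bit of $b$. Hence $\operatorname{Re}g$ is a polynomial of degree at most $T$ in $b$. By symmetrization [8], its average over the strings of weight $\ell+k$ is a polynomial $P(k)$ of degree at most $T$. By (2), $|P(k)-f_x(k)|$ is at most the average error on those strings. ∎

From now on assume $\ell\ge\eta n$ for a fixed $\eta>0$. Suppose some $T$-query circuit has error at most $\epsilon$ on $\mathcal N(x)$. Then $U_{T'}$ with $T'=T+\lceil\log_2(1/\epsilon)\rceil$ has error $O(\epsilon)$ at $x$ and makes $O(T')$ queries. This is the local optimality stated in the abstract.

We now compute the cost in three data models. Put $m=n-2\ell$. Write $x=(z,b)$ for a row made of a *core* $z\in[0,1]^m$ and outliers $b\in\{0,1\}^{2\ell}$.

- **Model A (arbitrary data).** The error is the supremum over all $x\in[0,1]^n$.
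- **Model B (bounded gaps).** The error is the supremum over all $b$ and all cores whose consecutive sorted entries differ by at most $2/m$.
- **Model C (random data).** The entries of $z$ are independent, with a fixed density that is positive and real-analytic on the closed interval $[0,1]$. A truncated Gaussian is an example. The error is $\max_b(\mathbb E_z|g(z,b)-\theta(z,b)|^2)^{1/2}$.

Below, $c,C>0$ and the implied constants may depend on $\eta$, the density and the order $s$. Define

$$V=W-K*W,\qquad \nu_T=\begin{cases}\|V\|_\infty&\text{in Model A},\\ \|V\|_1/n&\text{in Model B},\\ \|V\|_2/n&\text{in Model C},\end{cases}$$

where the norms are those of sequences on $\mathbb Z$. Model C needs one more lemma.

**Lemma 2** (weighted spacings). *Let $v$ be a real sequence supported on $\ell<t<m-\ell$, and let $\Lambda_v(z)=\sum_tv_t(z_{(t+1)}-z_{(t)})$. In Model C, $\operatorname{Var}\Lambda_v=\Theta(\|v\|_2^2/m^2)$, uniformly in $v$.*

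*Proof.* See Appendix B. ∎

**Theorem 3** (tight bounds for all weights). *Let $w$ satisfy (1), let $\ell\ge\eta n$, and let $1\le T\le\ell/88$. In each model, $U_T$ makes $O(T)$ queries and has error at most $C\nu_T+Ce^{-cT}$. Every $T$-query circuit has error at least $c\nu_T-C2^{-T}$.*

*Proof.* We first find the error of $g_T$ up to constants, and then transfer it to all circuits. By (3) and (5),

$$\theta(x)-g_T(x)=\int_0^1V(N_x(u))\,du. \tag{6}$$

This gives the upper bound in Model A.

We have $V(t)=\sum_kK(k)(W(t)-W(t-k))$. If $t\le3\ell$ or $t\ge n-3\ell$, only the terms with $|k|>\ell$ contribute. Also $|W(t)-W(t-k)|\le1$ and $\sum_t|W(t)-W(t-k)|\le|k|$. Let $V^\circ$ equal $V$ on $3\ell<t<n-3\ell$ and zero elsewhere. Lemma 1(c) gives

$$\|V-V^\circ\|_\infty\le C2^{-T},\qquad\|V-V^\circ\|_2\le\|V-V^\circ\|_1\le Cn2^{-T}.$$

So replacing $V$ by $V^\circ$ changes $\nu_T$ by $O(2^{-T})$.

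Fix $b$, and let $a\in[0,2\ell]$ be its number of zeros. For $x=(z,b)$ we have $N_x=N_z+a$ on $[0,1)$. The sequence $v_t=V^\circ(t+a)$ is supported on $\ell<t<m-\ell$, and (6) becomes

$$\theta(x)-g_T(x)=\Lambda_v(z)+O(2^{-T}).$$

Over arbitrary cores, the supremum of $|\Lambda_v|$ is $\|v\|_\infty$, attained by a single gap of length $1$. In Model B the supremum is at most $2\|v\|_1/m$. It is at least $\|v\|_1/(2m)$: take gaps $1/m$ where $v_t$ has one chosen sign, and gaps $0$ elsewhere.

In Model C, Lemma 2 gives the variance, and it remains to bound the mean. The quantile function $Q$ of the density is analytic on $[0,1]$. It is therefore within $Ce^{-cT}$ of a polynomial of degree $T$ [9]. Write $z_{(t)}=Q(\zeta_{(t)})$ with uniform order statistics $\zeta_{(t)}$, whose moments

$$\mathbb E\,\zeta_{(t)}^{\,j}=\frac{t(t+1)\cdots(t+j-1)}{(m+1)\cdots(m+j)}$$

are polynomials of degree $j$ in $t$. It follows that $\mathbb Ef_x(k)=\sum_rw_r\mathbb Ez_{(r+k-a)}$ is within $Ce^{-cT}$ of a polynomial of degree $T$ on $|k|\le\ell$. Lemma 1(d) now gives $|\mathbb E(\theta-g_T)|\le Ce^{-cT}$. This completes the upper bounds.

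Let $\|\cdot\|_*$ be the supremum over admissible cores in Models A and B, and the $L^2$ norm in Model C. We have also shown, for every $b$, that

$$\|\theta(z,b)-g_T(z,b)\|_*\ge c\nu_T-C2^{-T}.$$

Take $b$ of weight $\ell$, and write $F_z$ for the profile of $(z,b)$. Let $P_z$ be any polynomials of degree at most $T$, depending measurably on $z$. Apply Lemma 1(d) for each $z$, and then the triangle inequality for $\|\cdot\|_*$. With new constants, this yields

$$\max_{|k|\le\ell}\|F_z(k)-P_z(k)\|_*\ge c\nu_T-C2^{-T}. \tag{7}$$

Given a $T$-query circuit, let $P_z(k)$ be the average of $\operatorname{Re}g(z,b')$ over $|b'|=\ell+k$. As in Theorem 2, this has degree at most $T$, and $\theta(z,b')=F_z(k)$. The left side of (7) is then at most the error of the circuit. ∎

**Lemma 3** (norms of the residual). *Under the assumptions of Theorem 3, if $w$ has order $s$, then*

$$\|V\|_\infty=\Theta(T^{-s}),\qquad\|V\|_1=\Theta(nT^{-s-1}),\qquad\|V\|_2=\Theta(n^{1/2}T^{-s-1/2}).$$

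*Proof.* See Appendix C. ∎

**TABLE I.** Optimal number of queries for centering with error $\epsilon$, up to constant factors, under the assumptions of Corollary 1. Every entry is capped at $n$.

| center | Model A | Model B | Model C |
|---|---|---|---|
| median ($s=0$) | $n$ | $\epsilon^{-1}$ | $(n\epsilon^2)^{-1}$ |
| trimmed mean ($s=1$) | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $(n\epsilon^2)^{-1/3}$ |
| order $s\ge1$ | $\epsilon^{-1/s}$ | $\epsilon^{-1/(s+1)}$ | $(n\epsilon^2)^{-1/(2s+1)}$ |

**Corollary 1.** *Let $w$ satisfy (1) and have fixed order $s$, with $\ell\ge\eta n$. Let $n$ be large and let $\epsilon$ be below a small constant. In Model C assume also that $\epsilon\le n^{-1/2}(\log n)^{-s-1}$. Then the optimal number of queries is $\Theta(T^*)$, where $T^*$ is the capped entry of TABLE I. In Model C, any error $\epsilon\in[n^{-1/2},1/2]$ is attained with $O(\log(1/\epsilon))$ queries.*

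*Proof.* By Lemma 3, $\nu_T$ has order $T^{-s}$, $T^{-s-1}$ and $n^{-1/2}T^{-s-1/2}$ in the three models. The assumptions make $T^*$ larger than any required constant, and in Model C larger than any required multiple of $\log n$. For $T=\Theta(T^*)$ the exponential terms in Theorem 3 are therefore negligible next to $\nu_T$.

For the lower bound, take $T$ to be a small multiple of $T^*$. For the upper bound, take a large multiple, and read the whole row if this exceeds $\ell/88$. For the last claim, take $T$ to be a large multiple of $\log(1/\epsilon)$. ∎

TABLE I also gives the cost of a quantum estimator with bias $\epsilon$. The expected output of a $T$-query algorithm has degree at most $2T$ in $b$, so (7) applies to it. Conversely, a Hadamard test turns $U_T$ into a bounded estimator with expectation $\operatorname{Re}g$.

### C. Comparison with other outputs

The next theorem shows that estimating the center first cannot match the savings in TABLE I. It also shows that asking only for the normalized state helps by at most a logarithm, and that classical sampling is nearly quadratically worse until it reads a constant fraction of the row.

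**Theorem 4.** *Let $w,\ell,n$ be as in Corollary 1, and let $\epsilon$ be below a small constant. In (b) and (c), also impose that corollary's upper bound on $\epsilon$ in Model C. Errors are measured as in the chosen model.*

*(a) Outputting $\theta(x)\pm\epsilon$ with probability $0.9$ requires $\Omega(\min\{n,1/\epsilon\})$ quantum queries. In Model C this probability includes the choice of $z$.*

*(b) Preparing, for nonconstant rows, a state within trace distance $\epsilon$ of $|\psi_x\rangle\propto\sum_j(x_j-\theta(x))|j\rangle$ requires $\Omega(T^*/\log(1/\epsilon))$ quantum queries.*

*(c) A classical randomized algorithm with output bounded by $O(1)$ and bias at most $\epsilon$ requires $\Omega(\min\{n,(T^*/\log(n/\epsilon))^2\})$ queries in the worst case.*

*Proof.* See Appendix D. ∎

## IV. CONCLUSION

We have determined the query cost of extending the centering step of quantum DCCA to trimmed combinations of order statistics. The cost is set by how well a polynomial approximates the response of the center to outliers. For the trimmed mean at accuracy $1/n$, it is $\Theta(n)$ on arbitrary data, $\Theta(n^{1/2})$ with bounded gaps, and $\Theta(n^{1/3})$ in Model C. Estimating the center first costs $\Theta(n)$ in all three cases.

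The lower bounds concern one call to a centering or state-preparation circuit. They do not exclude savings across many calls inside a complete DCCA algorithm. The lower bounds in Models B and C also use the outliers. The optimal cost for uncontaminated samples with an unknown location remains open.

## Appendix A: Proof of Lemma 1

Fix a function $\phi$ whose Fourier transform is smooth, real and even, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$. With $\operatorname{sinc}y=(\sin y)/y$, put

$$K(y)=\lambda\,\phi(\lambda y)\operatorname{sinc}^T(44y/\ell).$$

(a) The last factor is the characteristic function of a sum $\chi$ of $T$ independent uniform variables on $[-\lambda/T,\lambda/T]$. Hence $\hat K(\omega)=\mathbb E\,\hat\phi((\omega-\chi)/\lambda)$. Since $|\chi|\le\lambda$, this equals $1$ for $|\omega|\le\lambda$ and $0$ for $|\omega|\ge4\lambda$. As $4\lambda\le2<\pi$, Poisson summation gives the stated Fourier series. Evaluating and differentiating it at $0$ gives $\sum_kK(k)=1$ and $\sum_kK(k)k^j=0$ for $j\ge1$.

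(b) We have $|\phi(y)||y|^j=O_j(1/(1+y^2))$. Also $\sum_k\lambda/(1+\lambda^2(y+k)^2)\le\pi+2\lambda$. So (b) holds even with $|K(\cdot)|$ replaced by its upper bound $\lambda|\phi(\lambda\,\cdot)|$.

(c) Combine this with $|K(k)|\le\lambda|\phi(\lambda k)|\,(\ell/(44|k|))^T$.

(d) Let $h=\lfloor\ell/T\rfloor\ge\ell/(2T)$, and let $\pi_0,\dots,\pi_T$ be the Lagrange basis for the nodes $0,h,\dots,Th$. For $|k|>\ell$,

$$\sum_i|\pi_i(k)|\le\sum_i\frac{(2|k|/h)^T}{i!\,(T-i)!}=\frac{(4|k|/h)^T}{T!}\le\Big(\frac{22|k|}\ell\Big)^T.$$

Put $\Delta=f-P$. By (a), the quantity to be bounded is $|\sum_kK(k)\Delta(k)-\Delta(0)|$. For $|k|>\ell$, interpolation of $P$ gives

$$|\Delta(k)|\le1+\sum_i|\pi_i(k)|\,(1+|\Delta(ih)|).$$

By (c), these $k$ contribute at most $2C_02^{-T}$, plus a fixed nonnegative combination of the $|\Delta(ih)|$ with total weight at most $C_0$. The terms with $|k|\le\ell$, together with $\Delta(0)$, have total weight at most $C_0+1$. Collecting the weights defines $\gamma_k$. ∎

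## Appendix B: Proof of Lemma 2

Let $\xi_0,\dots,\xi_{m-1}$ be independent exponential variables of mean $1$. Rényi's representation [14] gives, jointly in distribution,

$$z_{(t)}=G(Y_t),\qquad Y_t=\sum_{i<t}\frac{\xi_i}{m-i},\qquad G(y)=Q(1-e^{-y}).$$

On $[0,\infty)$ the derivatives $G'$ and $G''$ are bounded, and $G'(y)\ge ce^{-y}$. Write $\partial_i$ for the derivative in $\xi_i$. Then

$$(m-i)\,\partial_i\Lambda_v=v_iG'(Y_{i+1})+\sum_{t>i}v_t\big(G'(Y_{t+1})-G'(Y_t)\big). \tag{B1}$$

This vanishes for $i\ge m-\ell$. For $t<m-\ell$ we have $m-t=\Theta(m)$, so $G'(Y_{t+1})-G'(Y_t)$ has $L^2$ norm $O(1/m)$.

*Upper bound.* The Poincaré inequality for independent exponentials [15] states that $\operatorname{Var}\Lambda_v\le4\sum_i\mathbb E(\partial_i\Lambda_v)^2$. By (B1) and $\|v\|_1^2\le m\|v\|_2^2$,

$$\operatorname{Var}\Lambda_v\le\frac C{m^2}\sum_{i=0}^{m-1}\Big(|v_i|+\frac{\|v\|_1}m\Big)^2=O(\|v\|_2^2/m^2).$$

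*Lower bound.* Put $d_i=\mathbb E[(\xi_i-1)\Lambda_v]$. The variables $\xi_i-1$ are centered and orthonormal, so $\operatorname{Var}\Lambda_v\ge\|d\|_2^2$. Integration by parts gives $d_i=\mathbb E[\xi_i\,\partial_i\Lambda_v]$. For $i<m-\ell$,

$$\mathbb E[\xi_iG'(Y_{i+1})]\ge c\,\mathbb E[e^{-Y_i}]\ \mathbb E[\xi_ie^{-\xi_i/(m-i)}]\ge\frac c4\cdot\frac{m+1-i}{m+1}=\Omega(1).$$

Multiply (B1) by $\xi_i$, take expectations, and apply the Cauchy–Schwarz inequality to each term of the sum. This gives, for all $i$,

$$|v_i|\le Cm|d_i|+\frac Cm\sum_{t>i}|v_t|. \tag{B2}$$

The tails $\sigma_i=\sum_{t\ge i}|v_t|$ thus satisfy $\sigma_i\le(1+C/m)\sigma_{i+1}+Cm|d_i|$. Iterating yields $\|v\|_1\le Ce^Cm\|d\|_1=O(m^{3/2}\|d\|_2)$. Substituting this into (B2),

$$\|v\|_2\le Cm\|d\|_2+Cm^{-1/2}\|v\|_1=O(m\|d\|_2).$$

Hence $\operatorname{Var}\Lambda_v\ge\|d\|_2^2=\Omega(\|v\|_2^2/m^2)$. ∎

## Appendix C: Proof of Lemma 3

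Let $\nabla W(t)=W(t)-W(t-1)=-w_t$. The difference of a uniform distribution on $L$ consecutive integers has $1$-norm $2/L$. Since $W(t)=0$ for large $t$, we get

$$\|\nabla^sW\|_\infty\le\|\nabla^{s+1}W\|_1\le(2/L)^s.$$

For every integer $k$ and every $j\ge1$, Newton's formula reads

$$W(t-k)=\sum_{i<j}\binom ki(-\nabla)^iW(t)+Z_k(t).$$

Here $Z_k$ is a combination of translates of $\nabla^jW$ whose coefficients have total absolute value $|\binom kj|\le(|k|+j)^j$. Lemma 1(a) gives $V=-\sum_kK(k)Z_k$. Lemma 1(b) then gives $\|V\|_p=O(\lambda^{-j}\|\nabla^jW\|_p)$ for $p\in\{1,\infty\}$. For $j=0$ and $p=\infty$ this bound is immediate.

Since $L=\Theta(n)$ and $\lambda=\Theta(T/n)$, taking $j=s$ and $j=s+1$ yields

$$\|V\|_\infty=O(T^{-s}),\qquad\|V\|_1=O(nT^{-s-1}). \tag{C1}$$

Next, $\nabla V=K*w-w$, and $\hat K$ vanishes on $[4\lambda,6\lambda]\subset[0,\pi]$. On this interval the Fourier series of $V$ satisfies

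$$|\hat V(\omega)|=\frac{|\sin(L\omega/2)|^s}{2L^s\sin^{s+1}(\omega/2)}\ge\frac{|\sin(L\omega/2)|^s}{2L^s(3\lambda)^{s+1}}.$$

The interval has length $2\lambda\ge88/L$, which exceeds the period $2\pi/L$ of the numerator. Parseval's identity therefore gives

$$\|V\|_2^2=\Omega(L^{-2s}\lambda^{-2s-1})=\Omega(nT^{-2s-1}). \tag{C2}$$

Because $\|V\|_2^2\le\|V\|_1\|V\|_\infty$, the three bounds in (C1) and (C2) must all be tight. ∎

## Appendix D: Proof of Theorem 4

(a) Let $h=\lceil C\epsilon n\rceil+1$ with $C$ large. Then $h\le\ell/2$ for small $\epsilon$ and large $n$. In Models A and B take $z_j=j/m$, so that $F_z(h)-F_z(0)=h/m>2\epsilon$.

In Model C draw $z$ from the density. Then $F_z(h)-F_z(0)$ is at least $\min Q'$ times a convex combination of $\mathrm{Beta}(h,m+1-h)$ variables. Each of these has expected reciprocal $m/(h-1)$. By the inequalities of Jensen and Markov, the difference exceeds $2\epsilon$ with probability at least $0.9$.

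In either case, knowing $z$, we can use the estimate to distinguish $|b|=\ell$ from $|b|=\ell+h$ with probability at least $0.8$. For $h\le\ell/2$, this problem on $2\ell$ bits requires $\Omega(\ell/h)$ quantum queries [6].

For the other two parts we shorten the range in (7). Deleting $h<\ell$ zeros and $h$ ones from the outliers replaces $(n,\ell,w_r)$ by $(n-2h,\ell-h,w_{r+h})$. This preserves (1) and the order of $w$, and it leaves $F_z(k)$ unchanged for $|k|\le\ell-h$. So (7) and the proof of Corollary 1 give the following fact.

$(\star)$ *If $\ell'\le\ell$ and $\ell'=\Omega(n)$, polynomials $P_z$ with $\max_{|k|\le\ell'}\|F_z(k)-P_z(k)\|_*=O(\epsilon)$ need degree $\Omega(T^*)$.*

(b) Fix $h=\lfloor\ell/2\rfloor$ outliers to $0$ and another $h$ to $1$. Let $|e_0\rangle$ and $|e_1\rangle$ be the uniform superpositions over these two sets of positions, and put $|e\rangle=(|e_1\rangle-|e_0\rangle)/\sqrt2$. For the output $\rho$ of a $T$-query algorithm, define

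$$p=\operatorname{Re}\langle e_0|\rho|e\rangle,\qquad q=\langle e|\rho|e\rangle.$$

Both have degree at most $2T$ in the remaining bits. For $\rho=|\psi_x\rangle\langle\psi_x|$ we have

$$q=\frac h{2\sum_j(x_j-\theta)^2}\ge\frac h{2n},\qquad\theta=-\frac p{\sqrt2\,q}.$$

Since $h/n=\Omega(1)$, there is a polynomial $\Gamma$ of degree $O(\log(1/\epsilon))$ that is $O(1)$ on $[0,1]$ and within $\epsilon$ of $1/q$ on $[h/(4n),1]$ [4]. Suppose $\rho$ is at trace distance $\delta$ from the target. If $\delta\le h/(4n)$, then $-p\,\Gamma(q)/\sqrt2$ is within $O(\delta+\epsilon)$ of $\theta$. Otherwise it is within $O(1)=O(\delta)$ of $\theta$. This expression has degree $O(T\log(1/\epsilon))$ in the bits. Symmetrize it and apply $(\star)$.

(c) Suppose the algorithm makes at most $R$ queries, where $1\le R\le\ell/4$. Give it $z$ for free, and let it read exactly $R$ distinct bits of $b$. Its expected output, averaged over $|b|=\ell+k$, is

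$$H_z(k)=\sum_{j=0}^Ra_j\binom Rj\frac{(\ell+k)^{\underline j}\,(\ell-k)^{\underline{R-j}}}{(2\ell)^{\underline R}},\qquad|a_j|=O(1),$$

where underlined exponents denote falling factorials.

For real $|k|\le\ell/2$, every linear factor in the numerators is at least $\ell/4$. The coefficients of the $a_j$ are then positive, and they sum to $1$ by Vandermonde's identity. Adding to $k$ an imaginary part of size at most $\ell/(4\sqrt R)$ multiplies the modulus of each factor by at most $\sqrt{1+1/R}$. Thus $H_z=O(1)$ on this rectangle, which contains the Bernstein ellipse with foci $\pm\ell/4$ and parameter $\varrho=1+R^{-1/2}$.

A function analytic and bounded by $B$ in that ellipse is within $2B\varrho^{-T}/(\varrho-1)$ of a polynomial of degree $T$ between the foci (Theorem 8.2 of Ref. [16]). Hence degree $O(\sqrt R\log(n/\epsilon))$ approximates $H_z$ to within $\epsilon$ on $|k|\le\ell/4$. Since $\|H_z(k)-F_z(k)\|_*\le\epsilon$, fact $(\star)$ gives $\sqrt R\log(n/\epsilon)=\Omega(T^*)$. ∎
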